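# Kernel Warping by a Single Orthogonal Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel warping builds invariances into a reproducing kernel Hilbert space (RKHS) by adding the squares of finitely many bounded linear functionals to its squared norm. The main theorem of Ma, Ganapathiraman, and Zhang (2019) states that the result is again an RKHS and gives its kernel in closed form. We prove this theorem in full by projecting one vector onto the orthogonal complement of $m$ explicit vectors. The proof needs no comparison of norms, no operator inverse on the function space, and no Woodbury-type identity. The same projection shows, without further calculation, that the warping operator is well defined and non-expansive. We also shorten and repair the accompanying commutator estimate. It concerns non-expansive integral operators with Lipschitz kernels, observed on a bounded region, under small deformations that preserve the signal domain.

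## 1 Introduction

Prior knowledge in learning often says that a predictor should vary little along certain directions or between certain examples. In an RKHS, many such variations are bounded linear functionals [2]. Ma et al. [1] absorbed these functionals into the norm and computed the resulting *warped* kernel. This result, their Theorem 2, is the basis of their invariant representations and of the extension to convolutional kernel networks (CKNs).

Several derivations are available. Sindhwani et al. [3] treated penalties on point evaluations by locating the new representers in a finite span and solving for the coefficients. The proof in [1] starts from the formula and verifies it through a matrix identity, while [4] recovers it from a constrained maximization. The shortest derivation we know expresses the kernel through an operator inverse, as in Tikhonov regularization [5] and proximal mapping [6], and then applies the Woodbury identity. Each of these routes needs one argument for the completeness of the space and another for its kernel.

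Our goal is to obtain both from one observation: *the warped space is isometric to the orthogonal complement of $m$ vectors whose Gram matrix is the matrix inverted in the kernel formula*. Section 3 states the theorem and its consequences, and Section 4 treats stability to deformations. All proofs are in Appendix A, and none uses a result of [1]. Appendix B compares the argument with the operator proof.

The ingredients are classical. Studying an operator through its graph and the graph's orthogonal complement is due to von Neumann [7], and the projection onto the graph was studied by Stone [8]. That representers in a closed subspace are obtained by projection goes back at least to Aronszajn [9]. Appending coordinates to absorb a quadratic penalty is also the familiar augmentation device of ridge regression. Our contribution is only their use to shorten the theory of kernel warping.

## 2 Preliminaries

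Let $H$ be a real RKHS on an arbitrary set $X$, with kernel $k$ and feature map $\varphi(x):=k(x,\cdot)$. That is, $H$ is a Hilbert space of functions, $\varphi(x)\in H$, and $f(x)=\langle f,\varphi(x)\rangle_H$ for all $f\in H$ and $x\in X$.

The invariances are represented by arbitrary elements $z_1,\dots,z_m\in H$, which may be linearly dependent. Write

$$
z(x):=(z_1(x),\dots,z_m(x))^\top,\qquad K_z:=\big(\langle z_i,z_j\rangle_H\big)_{i,j}.
$$

The Gram matrix $K_z$ is positive semi-definite, so $I+K_z$ is invertible. The warped space $H^\circ$ is the vector space $H$ with the inner product

$$
\langle f,g\rangle_{H^\circ}:=\langle f,g\rangle_H+\sum_i\langle z_i,f\rangle_H\langle z_i,g\rangle_H. \tag{1}
$$

Our only tool is the normal equations. If vectors $v_1,\dots,v_m$ in a Hilbert space have an invertible Gram matrix $G$, then the orthogonal projection onto the closed subspace $\{v_1,\dots,v_m\}^\perp$ is

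$$
Ph=h-\sum_i c_iv_i,\qquad\text{where}\quad Gc=\big(\langle v_i,h\rangle\big)_{i=1}^m. \tag{2}
$$

Indeed, the equations for $c$ say exactly that $h-\sum_i c_iv_i$ is orthogonal to every $v_j$.

## 3 Warping a Kernel by Projection

We start with the main theorem, which is Theorem 2 of [1].

**Theorem 1.** *$H^\circ$ is an RKHS, and its reproducing kernel is*

$$
k^\circ(x,y)=k(x,y)-z(x)^\top(I+K_z)^{-1}z(y). \tag{3}
$$

The idea is to give each invariance a coordinate of its own. We record $f$ as the pair $\big(f,(\langle z_i,f\rangle_H)_i\big)$ in $H\oplus\mathbb R^m$, so that (1) becomes the ordinary inner product of pairs. These pairs are cut out by $m$ linear equations, and (3) is read off from (2).

**The warping operator.** To use warping inside a network, one extends the map $\varphi(x)\mapsto\varphi^\circ(x):=k^\circ(x,\cdot)$ by linearity. The next two statements justify this step. They cover Theorem 3 and Property 1 of [1], where each is proved by expanding a squared norm.

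**Theorem 2.** *There is a unique bounded linear operator $T:H\to H^\circ$ with $T\varphi(x)=\varphi^\circ(x)$ for all $x$. In particular, $\sum_i\alpha_i\varphi(x_i)=\sum_j\beta_j\varphi(y_j)$ implies $\sum_i\alpha_i\varphi^\circ(x_i)=\sum_j\beta_j\varphi^\circ(y_j)$.*

**Property 1.** *$\|Tf\|_{H^\circ}\le\|f\|_H$ for all $f\in H$.*

**Infinitely many invariances.** Since the proof never uses equivalence of the two norms, it also applies when they are not equivalent. The following extension can alternatively be deduced from Simon's monotone convergence theorem for quadratic forms [10].

**Proposition 1.** *Let $z_1,z_2,\dots$ be any sequence in $H$. Equip $H^\circ:=\{f\in H:\sum_i\langle z_i,f\rangle_H^2<\infty\}$ with the inner product (1). Then $H^\circ$ is an RKHS. Its representer at $x$ is the limit in $H$ of $k_m^\circ(x,\cdot)$, where $k_m^\circ$ is the kernel (3) built from $z_1,\dots,z_m$.*

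## 4 Stability to Deformations

Following Bietti and Mairal [11], the stability analysis of a warped CKN in [1] reduces to bounds on commutators. The additional term is $[W,L_\tau]:=WL_\tau-L_\tau W$, where $W$ is a warping layer and $L_\tau f(u):=f(u-\tau(u))$. Theorem 4 of [1] bounds this term. We adopt the hypotheses used in its proof and make the treatment of the boundary explicit.

Let $D\subseteq\mathbb R^d$ be open, and assume the following.

- **(A1)** The field $\tau:D\to\mathbb R^d$ is bounded and $C^1$, with $\|\nabla\tau\|_\infty\le\frac12$ in operator norm. The map $\psi(u):=u-\tau(u)$ is a diffeomorphism of $D$ onto itself. (The last condition is automatic when $D=\mathbb R^d$.)
- **(A2)** $W$ is a non-expansive linear operator on $L^2(D)$, given on signals of bounded support by $Wf(u)=\int_DW(u,s)f(s)\,ds$. Its kernel is $L_w$-Lipschitz in each argument.

The integral form in (A2) is an assumption on the layer, not a consequence of Theorem 1. Inputs and outputs may take values in two separable Hilbert spaces. In that case $W(u,s)$ is a bounded operator between them, and absolute values are read as norms.

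**Theorem 3.** *Assume (A1) and (A2), and let $\Omega\subseteq D$ be bounded and measurable, with volume $|\Omega|$. Every $f\in L^2(D)$ that vanishes outside $\Omega$ satisfies*

$$
\big\|[W,L_\tau]f\big\|_{L^2(\Omega)}\le\big(C_1\|\nabla\tau\|_\infty+C_2L_w\|\tau\|_\infty\big)\|f\|_{L^2}, \tag{4}
$$

*where $C_1=d\,2^{d+1}$ and $C_2=(2^d+1)|\Omega|$. In particular, when $D=\Omega$, the factor in parentheses bounds the operator norm $\|[W,L_\tau]\|$.*

**Effect of the boundary.** The condition $\psi(D)=D$ is implicit in the change of variables in [1], and it cannot simply be replaced by zero padding. Take $D=\Omega=(0,1)$, $W(u,s)\equiv1$, and $\tau\equiv\epsilon\in(0,1)$, and let $f$ be the indicator of $(1-\epsilon,1)$. With zero padding, $WL_\tau f=0$, whereas $L_\tau Wf=\epsilon$ on $(\epsilon,1)$. Yet $\nabla\tau=0$ and $L_w=0$.

## 5 Conclusion

Warping an RKHS by $m$ functionals amounts to adding $m$ coordinates and imposing $m$ orthogonality constraints. Completeness, the kernel formula, and the properties of the warping operator all follow from the associated projection.

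## References

[1] Y. Ma, V. Ganapathiraman, and X. Zhang. Learning invariant representations with kernel warping. In *AISTATS*, PMLR 89:1003–1012, 2019.

[2] X. Zhang, W. S. Lee, and Y. W. Teh. Learning with invariance via linear functionals on reproducing kernel Hilbert space. In *NIPS*, 2013.

[3] V. Sindhwani, P. Niyogi, and M. Belkin. Beyond the point cloud: from transductive to semi-supervised learning. In *ICML*, 2005.

[4] Y. Ma, V. Ganapathiraman, Y. Yu, and X. Zhang. Convex representation learning for generalized invariance in semi-inner-product space. In *ICML*, 2020. arXiv:2004.12209.

[5] S. Saitoh and Y. Sawano. *Theory of Reproducing Kernels and Applications*. Springer, 2016.

[6] M. Li, Y. Ma, and X. Zhang. Proximal mapping for deep regularization. arXiv:2006.07822, 2020.

[7] J. von Neumann. Über adjungierte Funktionaloperatoren. *Annals of Mathematics*, 33:294–310, 1932.

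[8] M. H. Stone. On unbounded operators in Hilbert space. *Journal of the Indian Mathematical Society*, 15:155–192, 1951.

[9] N. Aronszajn. Theory of reproducing kernels. *Transactions of the American Mathematical Society*, 68:337–404, 1950.

[10] B. Simon. A canonical decomposition for quadratic forms with applications to monotone convergence theorems. *Journal of Functional Analysis*, 28:377–385, 1978.

[11] A. Bietti and J. Mairal. Group invariance, stability to deformations, and complexity of deep convolutional representations. *Journal of Machine Learning Research*, 20, 2019. arXiv:1706.03078.

[12] C. E. Rasmussen and C. K. I. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

## A Proof

**Proof of Theorem 1.** In $H\oplus\mathbb R^m$, set $v_i:=(z_i,-e_i)$, where $e_i$ is the $i$-th standard basis vector, and let $V:=\{v_1,\dots,v_m\}^\perp$. A pair $(f,a)$ lies in $V$ exactly when $a_i=\langle z_i,f\rangle_H$ for all $i$. By (1), the map $\pi(f,a):=f$ is therefore a linear isometry from the closed subspace $V$ onto $H^\circ$. So $H^\circ$ is a Hilbert space.

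For $(f,a)\in V$, the value $f(x)$ is the inner product of $(f,a)$ with $(\varphi(x),0)$, hence also with the orthogonal projection $P(\varphi(x),0)$ onto $V$. Thus $\pi P(\varphi(x),0)$ represents evaluation at $x$ in $H^\circ$. The $v_i$ have Gram matrix $I+K_z$, and their inner products with $(\varphi(x),0)$ are $z_i(x)$. So (2) gives

$$
\pi P(\varphi(x),0)=\varphi(x)-\sum_ic_iz_i,\qquad\text{where}\quad c=(I+K_z)^{-1}z(x).
$$

This is (3). □

**Proof of Theorem 2 and Property 1.** Set $Tf:=\pi P(f,0)$. This is an orthogonal projection composed with two linear isometries, so it is linear and non-expansive. The last display says that $T\varphi(x)=\varphi^\circ(x)$. Uniqueness holds because the $\varphi(x)$ span a dense subspace of $H$: a function orthogonal to all of them vanishes everywhere. □

**Proof of Proposition 1.** Replace $\mathbb R^m$ by $\ell^2$ and let $V:=\{v_1,v_2,\dots\}^\perp$. Exactly as in the proof of Theorem 1, $\pi$ is an isometry from $V$ onto $H^\circ$, and $\pi P(\varphi(x),0)$ represents evaluation at $x$.

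Let $P_m$ be the projection onto $\{v_1,\dots,v_m\}^\perp$. By (2), the first component of $P_m(\varphi(x),0)$ is $k_m^\circ(x,\cdot)$. The spans of $v_1,\dots,v_m$ increase with $m$, and their union is dense in $V^\perp$. Hence $(I-P_m)h\to(I-P)h$ for every $h$. Taking $h=(\varphi(x),0)$ and reading off first components gives the limit. □

**Proof of Theorem 3.** Let $\xi:=\psi^{-1}$, $J:=|\det\nabla\xi|$, and $t:=\|\nabla\tau\|_\infty\le\frac12$. The singular values of $\nabla\psi$ lie in $[1-t,1+t]$, so $(1+t)^{-d}\le J\le(1-t)^{-d}$. Since $r\mapsto r^{-d}$ is $C_1$-Lipschitz on $[\frac12,\frac32]$, we have

$$
J\le2^d,\qquad|J-1|\le C_1t. \tag{5}
$$

A change of variables in $WL_\tau f$ gives

$$
[W,L_\tau]f(u)=\int_\Omega\big(W(u,\xi(s))J(s)-W(\psi(u),s)\big)f(s)\,ds.
$$

Both $\psi$ and its inverse $\xi$ move points by at most $\|\tau\|_\infty$. So each of the two kernel values is within $L_w\|\tau\|_\infty$ of $W(u,s)$. Replacing them by $W(u,s)$ and using $J\le 2^d$ yields

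$$
[W,L_\tau]f=W\big((J-1)f\big)+R,\qquad|R(u)|\le(2^d+1)L_w\|\tau\|_\infty\int_\Omega|f|.
$$

By (5) and $\|W\|\le1$, the first term has norm at most $C_1t\|f\|_{L^2}$. By Cauchy–Schwarz, $\int_\Omega|f|\le|\Omega|^{1/2}\|f\|_{L^2}$, so $\|R\|_{L^2(\Omega)}\le C_2L_w\|\tau\|_\infty\|f\|_{L^2}$. Adding the two bounds proves (4). □

## B Connection with Earlier Proofs

**The operator proof.** Define $Z:\mathbb R^m\to H$ by $Zc=\sum_ic_iz_i$. The shortest earlier derivation known to us has three steps.

1. Prove $\|f\|_H^2\le\|f\|_{H^\circ}^2\le(1+\|Z\|^2)\|f\|_H^2$, and deduce completeness.
2. Write $\langle f,g\rangle_{H^\circ}=\langle f,(I+ZZ^*)g\rangle_H$, so that the representer must solve $(I+ZZ^*)g=\varphi(x)$.
3. Solve this equation by the Woodbury identity $(I+ZZ^*)^{-1}=I-Z(I+K_z)^{-1}Z^*$.

If (3) is known in advance, the last step can be replaced by substituting it and checking the cancellation, as [1] does. Property 1 takes a further positivity argument.

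The projection proof has no estimate and no cancellation to check. The space is complete because orthogonal complements are closed, and $I+K_z$ appears because it is a Gram matrix, so the formula need not be guessed. The operator proof is already short, and the saving lies in the number of separate arguments more than in the number of lines.

Proposition 1 confirms that the estimate in step 1 has been removed rather than concealed. If $z_i=i\,u_i$ for an infinite orthonormal sequence $(u_i)$, then $Z$ is unbounded and the norms are not equivalent, but the projection argument still applies.

**Gaussian conditioning.** Formula (3) also has the form of the posterior covariance of a Gaussian process after $m$ linear observations with independent unit-variance noise [12, Chapter 2]. In that reading, $v_i$ is the $i$-th observation and $-e_i$ is its noise. The proof of Theorem 1 uses this geometry directly, and in doing so identifies the norm (1) that belongs to the kernel.

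**The commutator bound.** The change of variables and the Lipschitz comparison in our proof of Theorem 3 come from [1]. There, the Jacobian term is also bounded pointwise, using $|W(u,s)|\le1$, and Schur's test is then applied. That pointwise bound does not follow from non-expansiveness. For example, if $g$ is Lipschitz with $\|g\|_{L^2}=1$ and $1<\sup|g|<\infty$, then $g(u)g(s)$ is the Lipschitz kernel of an orthogonal projection and exceeds $1$ somewhere. Keeping the term in the form $W((J-1)f)$ avoids this step and makes $C_1$ depend on the dimension alone. The remainder then needs only Cauchy–Schwarz.
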